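\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Comp}{\mathit{Comp}}
\newcommand{\Prime}{\mathit{Prime}}
\newcommand{\sm}{\mathrm{sum}}
\newcommand{\ld}{\mathrm{load}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Impossible Worlds for Primality:\\ Long Multiplication and Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How can an agent who knows how to multiply consider it possible that a prime
has proper factors? We study the formula saying that binary long
multiplication (the ripple-carry array multiplier) produces a given prime from
two factors greater than 1. We show that for every $\epsilon>0$ there is a
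$\delta>0$ such that, for all large $n$ and at least $2^{(1-\epsilon)n}$ of the
primes below $2^n$, every resolution refutation of this formula has more than
$\exp(n^\delta)$ clauses. The bound is unconditional and holds for general
resolution. For the same primes, the proof constructs impossible worlds that
contain two factors and every digit of their multiplication, and that an agent
who attends to at most $n^\delta$ digits at a time can never rule out.
\end{abstract}

\section{Introduction}

An agent can know how to multiply, and know what a prime is, without knowing
that a given number $N$ is prime. The impossible-worlds approach to logical
omniscience (Hintikka 1975; Rantala 1975) explains this by letting her consider
a world where $N$ is composite. Halpern and Pucella (2007) observe that the
explanation is incomplete. If worlds have arithmetic structure, such a world
should contain two factors of $N$, and it is unclear how someone who
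understands multiplication could entertain them. Their own construction avoids
the difficulty by making $\Prime_N$ a primitive proposition, detached from
multiplication. The difficulty is real: a complete impossible world must
violate some trivial rule (Bjerring 2013).

There is a precise question here. Let $\Comp_n(N)$ be the propositional formula
that describes a long multiplication of two $n$-bit numbers greater than 1 with
result $N$. Its clauses are the rules for adding and carrying single digits.
How much elementary reasoning does it take to see that they are inconsistent
when $N$ is prime? We take elementary reasoning to be resolution, which covers
reasoning by cases and the reuse of lemmas. We obtain two results, each for
every $\epsilon>0$, some $\delta>0$, all large $n$, and at least
$2^{(1-\epsilon)n}$ primes $N<2^n$:
\begin{itemize}
\item every resolution refutation of $\Comp_n(N)$ has more than
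$\exp(n^\delta)$ clauses;
\item there is a family of complete multiplications with result $N$ that
withstands any sequence of inspections, each of at most $n^\delta$ digits.
\end{itemize}
The primes are those that match a pattern prescribing a small fraction of their
bits. We do not prove the bound for every prime.

The question has a history outside epistemic logic. Cook and Mitchell (1997)
proposed multiplier circuits with fixed output as hard instances for
satisfiability solvers, and experiments continue to show exponential growth
(Hen 2026). Kraj\'{\i}\v{c}ek and Pudl\'ak (1998) studied the tautologies
expressing primality in proof complexity. Intuition about such formulas is
unreliable: Beame and Liew (2019) found polynomial-size resolution proofs of
commutativity and distributivity for array multipliers, which had been
conjectured not to exist. Liew (2026) recently proved that associativity is
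exponentially hard for resolution. That result concerns an identity among
several multiplications with free inputs. Here there is one multiplication, and
every bit of its output is fixed. To our knowledge, no superpolynomial lower
bound for $\Comp_n(N)$ was known, even for tree-like resolution.

The proof has to overcome two obstacles. The first is arithmetic. With the
product fixed, changing one digit of a factor forces many changes in the other,
and all the changing digits then multiply each other. In
Section~\ref{sec:construct} we design factors for which these effects are
confined to short equations that hardly overlap. Section~\ref{sec:local} shows
that small sets of these equations are consistent, using the expansion and
closure ideas of Alekhnovich, Ben-Sasson, Razborov, and Wigderson (2004) and
Alekhnovich and Razborov (2003). The second obstacle is that a multiplication
has quadratically more cells than inputs, so the size--width tradeoff of
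Ben-Sasson and Wigderson (2001) gives nothing. Section~\ref{sec:long} deals with
long clauses by combining a resampling argument with the iterated hitting sets
of Segerlind, Buss, and Impagliazzo (2004). We return to impossible worlds in
Section~\ref{sec:prag}.

\section{Multiplication, Resolution, and Primes: A Review}

\subsection{Long Multiplication}

Let $1<N<2^n$. We call the variables of $\Comp_n(N)$ \emph{cells}, and a truth
assignment to all the cells a \emph{worksheet}. The cells are the bits $x_i,y_i$
of the factors, the partial products $t_{i,j}$, the running sums $s_{i,j}$, and
the carries $c_{i,j}$. For $0\le i<n$ and $0\le j<2n$, the constraints are
\begin{gather*}
t_{i,j}=x_i\land y_{j-i},\qquad
s_{i,j}+t_{i,j}+c_{i,j}=s_{i+1,j}+2c_{i,j+1},\\
s_{0,j}=c_{i,0}=c_{i,2n}=0,\qquad s_{n,j}=\text{bit $j$ of $N$},
\end{gather*}
where $y_k=0$ unless $0\le k<n$. We call the second of these an \emph{adder
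constraint}. Each constraint is written as a set of clauses in its own cells.
We also include the clauses $x_1\lor\dots\lor x_{n-1}$ and
$y_1\lor\dots\lor y_{n-1}$. Thus, $\Comp_n(N)$ is unsatisfiable iff $N$ is prime.

\subsection{Resolution}

The resolution rule derives $C\lor C'$ from $C\lor v$ and $C'\lor\neg v$. A
\emph{refutation} of a formula is a sequence of clauses that ends with the empty
clause, in which each clause belongs to the formula or is derived from two
earlier ones. A clause may be used any number of times.

\subsection{Primes With Prescribed Bits}

A \emph{pattern} prescribes the values of some of the bits $0,\dots,n-1$ of a
number below $2^n$. It is \emph{odd} if it prescribes that bit 0 is 1.

\begin{theorem}[Bourgain 2015]\label{thm:bourgain}
There is a constant $c>0$ such that the number of primes matching an odd pattern
with $r<cn$ further prescribed bits is $(1+o(1))\,2^{n-r}/\ln 2^n$, as
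$n\to\infty$.
\end{theorem}

\section{Constructing the Factors}\label{sec:construct}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is a $\delta>0$ such that, for all large $n$, there
is an odd pattern prescribing at most $\epsilon n$ bits with the following
property: if $N$ matches the pattern, then $\Comp_n(N)$ has no resolution
refutation with at most $\exp(n^\delta)$ clauses.
\end{theorem}

\begin{corollary}\label{cor:main}
For every $\epsilon>0$ there is a $\delta>0$ such that, for all large $n$, there
are at least $2^{(1-\epsilon)n}$ primes $N<2^n$ for which every resolution
refutation of $\Comp_n(N)$ has more than $\exp(n^\delta)$ clauses.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\min(\epsilon,c)/2$ in place of $\epsilon$,
and then Theorem~\ref{thm:bourgain}.
\end{proof}

The proof of Theorem~\ref{thm:main} occupies this section and the next two. In
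this section we make every cell a function of some Boolean \emph{unknowns}, so
that each constraint follows from at most two short equations.

\subsection{Rows}

Fix an integer $A\ge4$ with $5/(A+3)<\epsilon/2$. From now on $n$ is large, and
the constants in $O(\cdot)$ depend only on $A$. Let $q$ be the largest power of
2 with $q^{20A+50}\le n$, and set
\begin{gather*}
Q=q^2,\quad M=q^A,\quad \kappa=(MQ)^9,\quad W=\kappa MQ,\\
S=3W(Q+1),\quad L=2S,\quad K=2L+W,\\
b=2^\Delta=Mq^3,\quad J=\lfloor n/\Delta\rfloor-K-1,\\
\ell_1=\ln^4n,\quad \ell_2=\ln^6n,\quad \ell_3=\ln^8n,\quad
m=\lfloor q^{1/10}\rfloor .
\end{gather*}
Note that $q=n^{\Omega(1)}$ and $K\le\sqrt n$, so $J$ is much larger than $K$.

We work in base $b$. The first factor has digits $X_0,\dots,X_K$, and the second
has digits $Y_0,\dots,Y_J$; all other digits are 0. The product $X_rY_{j-r}$ is
said to be in \emph{row} $r$ and \emph{column} $j$, where $0\le j\le J+K$.

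For $0\le i<MQ$, choose $r_i\in[L+i\kappa,L+(i+1)\kappa)$ with
$r_i\equiv i\pmod Q$, so that distinct multisets of four of the $r_i$ have
distinct sums. This can be done greedily, since at each step there are
$\kappa/Q$ candidates and only $O((MQ)^7)$ are excluded. These rows form the
\emph{window}, which lies in $[L,L+W)$. Let $U$ consist of the $M$ window rows
that are divisible by $Q$, and let $R$ consist of the others. There is an unknown
$a_u\in\{0,1\}$ for each $u\in U$. The first factor is given by
\[
X_r=1\ \text{ for } r\in R\cup\{0,K\},\qquad X_u=a_u\ \text{ for } u\in U,
\qquad X_r=0\ \text{ otherwise}.
\]

We use the choice of the rows through the following fact about the equation
$r+u-r'-u'=d$, where $d\ne0$ is given, $r,r'\in R$, and $u,u'\in U$:
\begin{itemize}
\item[($*$)] if one solution has $r\ne r'$, then all solutions have the same
pair $(r,r')$; if one has $u\ne u'$, then all have the same pair $(u,u')$.
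\end{itemize}
Indeed, a second solution $(\tilde r,\tilde u,\tilde r',\tilde u')$ gives
$r+u+\tilde r'+\tilde u'=\tilde r+\tilde u+r'+u'$. Since $R$ and $U$ are
disjoint, $\{r,\tilde r'\}=\{\tilde r,r'\}$ and
$\{u,\tilde u'\}=\{\tilde u,u'\}$ as multisets.

\subsection{Sites and Zones}

The second factor is built from a random set of \emph{sites}. A site has a
position, by which we name it, and a \emph{weight}, which is the probability
with which it will be chosen. Let $g(v)=3W(1+(v\bmod Q))$. There are three kinds
of sites, and sites of different kinds are regarded as distinct:
\begin{itemize}
\item a \emph{table site} of weight $1/q$ at each $v$ with $g(v)\le v\le J-g(v)$;
\item a \emph{low seed} of weight $1/(qM)$ at each $\sigma\in[0,S)$;
\item a \emph{high seed} of weight $1/(qM)$ at each $\sigma\in(J-S,J]$.
\end{itemize}
Write $\hat\sigma=\sigma$ for a low seed and $\hat\sigma=\sigma-K$ for a high
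seed. Column $j$ has two kinds of \emph{slots}:
\begin{itemize}
\item for each table site $v$ and $u\in U$ with $v+u=j$, a \emph{primary} slot
with site $v$, row $u$, unknown $a_u$, and value $a_u$;
\item for each seed $\sigma$, $u\in U$, and $r\in R$ with $\hat\sigma+u+r=j$, a
\emph{secondary} slot with site $\sigma$, row $r$, unknown $a_u$, and value
$1-a_u$.
\end{itemize}
The weight of a slot is that of its site, and the weight of a set is the sum of
the weights of its members. In any row, the slots of either kind in a given
column have weight at most $1/q$.

A column is \emph{full} if it has $M$ primary slots. Since $Q$ divides every
$u\in U$, column $j$ is full if $g(j)+L+W\le j\le J-g(j)+L$. In particular,
\begin{equation}\label{eq:full}
\text{every column in $[S+L+W,\;J+S]$ is full.}
\end{equation}
If column $j$ has a primary slot but is not full, then either
\begin{equation}\label{eq:border}
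j-L-g(j)\in[0,W)\qquad\text{or}\qquad j-L-(J-g(j))\in[0,W).
\end{equation}
We call it a \emph{low} or \emph{high border column}, accordingly.

We group the slots of each kind in each column into \emph{zones}. Let
$\ell=\ell_2$ for secondary slots. For primary slots, let $\ell=\ell_3$ if the
column is full and $\ell=\ell_1$ otherwise. If the slots have total weight less
than $\ell$, they form a single \emph{open} zone, possibly empty, whose
\emph{range} is the whole window. Otherwise, cut the window into intervals, each
containing slots of total weight between $\ell$ and $3\ell$. Each interval is the
range of a \emph{bound} zone, which consists of those slots. In either case we
call $\ell$ the \emph{scale} of the zone. The primary zones of a full column are
bound. There are at most $n$ sites and at most $n^2$ zones.

\begin{lemma}\label{lem:weights}\mbox{}
\begin{itemize}
\item[(a)] A site occurs at most once among the slots of a column. The slots of
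a zone that have a given unknown have weight at most $1/q$.
\item[(b)] The sites common to two different zones have weight at most $1/q$.
\item[(c)] Given two sites, there is at most one zone in which they occupy slots
with different rows and different unknowns. (We say that they \emph{identify}
this zone.)
\item[(d)] Let $Z$ be a secondary zone of column $j$. The seeds $\sigma$ such
that $\hat\sigma+u+u'=j$ for some $u,u'\in U$ with $u'$ in the range of $Z$ have
weight at most $3/q$.
\end{itemize}
\end{lemma}
\begin{proof}
For primary zones, (a) is clear, and (b) and (c) hold because a nonzero integer
has at most one representation as $u-u'$. So consider secondary zones. No column
involves both low and high seeds. A seed in a given column determines $r+u$, and
hence $r$ and $u$. This gives the first part of (a).

Fix a column $j$. For a window row $r$, let $f(r)$ be the number of $u\in U$ such
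that $j-r-u=\hat\sigma$ for some seed $\sigma$. This counts the points of $U$ in
a sliding interval of length $S>W$, so $f$ is first nondecreasing and then
nonincreasing. If $1\le f(r)\le h<M$, then an end of the sliding interval falls
within the span of the first $h+1$ or the last $h+1$ points of $U$. By the
spacing of the rows, this happens for at most $2(hQ+2)$ rows. Take $h=M/(8Q)$.
A row of $R$ with $f(r)>h$ carries weight at least $1/(8qQ)$, so a zone has at
most $24qQ\ell_2$ such rows. Hence the slots of a zone occupy at most $M$ rows.
Each row has at most one slot with a given unknown, which completes (a).

For (b), we may assume that the zones are in different columns $j$ and $j'$. A
common seed gives a solution of $r+u-r'-u'=j-j'$. By ($*$), either $r$ or $u$ is
the same in all solutions. Thus the common seeds occupy slots of the first zone
that share a row or an unknown, and so have weight at most $1/q$. For (c), two
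seeds $\sigma,\sigma'$ in such slots satisfy $r+u-r'-u'=\sigma'-\sigma$ with
$r\ne r'$ and $u\ne u'$. By ($*$), they determine $r$ and $u$, and hence the zone.

The weight in (d) is at most $\sum f(u')/(qM)$, where $u'$ runs over the rows of
$U$ in the range of $Z$. Split the range into two intervals on which $f$ is
monotone. In each, every such $u'$ but one can be assigned its own $Q-1$ adjacent
rows of $R$ on which $f\ge f(u')$. The weight is therefore at most
$2/q+3\ell_2/(Q-1)\le3/q$.
\end{proof}

Once sites have been chosen, a \emph{term} is a slot whose site is chosen. We
write $|Z|$ for the number of terms of a zone $Z$, and order these terms by row,
breaking ties arbitrarily. For a set $I$ of terms, $\sm(I)$ is the sum of their
values.

\begin{lemma}\label{lem:choice}
There is a constant $\lambda_0$ and a choice of sites, including the low seed 0,
such that
\begin{itemize}
\item[(a)] a zone of scale $\ell$ has at most $4\ell$ terms, and at least
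$\ell/2$ if it is bound;
\item[(b)] a zone has $O(1)$ terms with any given row or unknown; for each $j$,
there are $O(1)$ chosen seeds in $j-U$; and each set in
Lemma~\ref{lem:weights}(d) contains $O(1)$ chosen seeds;
\item[(c)] the terms of any $z\le m$ distinct zones $Z_1,\dots,Z_z$ involve at
least $\sum_i|Z_i|-\lambda_0z$ different unknowns.
\end{itemize}
\end{lemma}
\begin{proof}
Choose the sites independently according to their weights. The seed 0 is chosen
with probability at least $1/n$, so it suffices to show that (a)--(c) fail with
probability $O(n^{-2})$. Part (a) follows from the Chernoff bound. A set of
weight $w$ contains $k$ or more chosen sites with probability at most $w^k$. Part
(b) follows, since it concerns polynomially many sets of weight at most $3/q$.
Assume from now on that (a) and (b) hold.

We claim that, for a large constant $\lambda_1$ and except with probability
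$n^{-2}$, every nonempty family of at most $m$ zones contains a zone that shares
fewer than $\lambda_1$ chosen sites with the rest of the family. Suppose that a
family violates this. Let $P$ be the set of chosen sites lying in at least two of
its zones, and let $k=|P|$. Then $\lambda_1\le k\le4\ell_3m\le q^{1/8}$. Fix a
constant $\xi\in(0,1/6)$ with $(n+1)^{3\xi}\le q^{1/8}$, and mark each site of $P$
independently with probability $\xi$. By (b), each zone of the family has
$\Omega(\lambda_1)$ sites of $P$ in slots with pairwise different rows and
unknowns. So if $\lambda_1$ is large, the zone is identified by two marked sites
with probability at least $1-\xi$. Let $P_1$ consist of the marked sites and the
sites of $P$ that do not lie in two zones so identified. Its expected size is at
most $3\xi k$.

Thus there is a set $P_1$ of at most $3\xi k$ sites such that at least $k/2$
chosen sites lie in two zones identified by pairs from $P_1$. For a fixed $P_1$,
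at most $k^2$ zones are identified, and they do not depend on which sites are
chosen. By Lemma~\ref{lem:weights}(b), the sites lying in two of them have weight
at most $k^4/q\le q^{-1/2}$. The claim therefore fails with probability at most
\[
\sum_{k\ge\lambda_1}(n+1)^{3\xi k}q^{-k/4}\le\sum_{k\ge\lambda_1}q^{-k/8}\le n^{-2}.
\]

Next, fix a sequence $Z_1,\dots,Z_z$ of distinct zones, with $z\le m$. Call a
slot \emph{fresh} if its site is in no earlier zone. Reveal the slots zone by
zone, with the fresh slots of each zone last, and stop if more than $4\ell_3m$
terms appear. A \emph{collision} is a fresh term whose unknown has appeared in an
earlier term. By Lemma~\ref{lem:weights}(a), the conditional probabilities of a
collision sum to at most $z\cdot4\ell_3m/q\le q^{-1/2}$ on every run. So, at any
stage, the probability of a further collision is at most $q^{-1/2}$, and the
probability of $\lambda_2z$ collisions is at most $q^{-\lambda_2z/2}$. There are
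at most $n^{2z}$ sequences. For a large constant $\lambda_2$, except with
probability $n^{-2}$, no sequence has that many collisions.

By the claim, any $z\le m$ zones can be ordered so that each has fewer than
$\lambda_1$ terms that are not fresh. Hence (c) holds with
$\lambda_0=\lambda_1+\lambda_2$.
\end{proof}

\subsection{The Second Factor and the Equations}

Fix sites as in Lemma~\ref{lem:choice}. The digit $Y_v$ is the sum of the
following components that are placed at position $v$:
\begin{itemize}
\item a constant 1 at the position of each chosen site;
\item a \emph{mirror} $1-a_u$ at $\hat\sigma+u$, for each chosen seed $\sigma$
and each $u\in U$;
\item a \emph{filler} $|Z|-\sm(Z)$ for each open primary zone $Z$ of a border
column $j$, placed at $j$ if the column is low and at $j-K$ if it is high.
\end{itemize}
Mirrors and fillers are called low or high after their seed or column. Each $Y_v$
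has $O(1)$ components, and $0\le Y_v=O(\ell_1)$.

The reason for this design is as follows. A column with many terms can be given
a required sum without constraining any one unknown. Near the ends of the
product there are columns with few terms, and the fillers cancel these exactly.
But the fillers are themselves multiplied by the window rows, which creates new
contributions in other columns. The function $g$ staggers the fillers so that
these contributions occur only in every $Q$th row. The mirrors, which occur in
about every $q$th row, supply the terms that offset them.

Expand each product $X_rY_{j-r}$ in column $j$ into one \emph{summand} for each
component. The summands that are not constant are of three types.
\begin{itemize}
\item \emph{Terms.} A row of $U$ times the 1 at a table site gives a primary
term. A row of $R$ times a mirror gives a secondary term.
\item \emph{Cancelling summands.} Row $u\in U$ times the 1 at a seed $\sigma$
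gives $a_u$ in column $\sigma+u$. The corresponding mirror gives $1-a_u$ in the
same column, in row 0 if $\sigma$ is low and in row $K$ if it is high. There are
$O(1)$ such pairs in a column. Likewise, a low filler in row 0, or a high filler
in row $K$, lies in the column of its zone $Z$ and adds up with $\sm(Z)$ to the
constant $|Z|$.
\item \emph{Strays.} These are all the others: a row of $U$ times a mirror; a
window row times a filler; row $K$ times a low mirror or filler; and row 0 times
a high mirror or filler.
\end{itemize}

\begin{lemma}\label{lem:strays}
Every column with a stray or a secondary term is full. A column has $O(1)$ strays
in rows 0 and $K$, and $O(1)$ strays in the range of each of its secondary zones.
\end{lemma}
\begin{proof}
Low mirrors and fillers have positions in $[L,L+S+W)$, and give strays or
secondary terms only in rows between $L$ and $K$. High ones have positions in
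$(J-S-L-W,J-L)$, and give them only in rows below $L+W$. The first statement now
follows from (\ref{eq:full}).

By Lemma~\ref{lem:choice}(b), it remains to count the fillers met by window rows.
By (\ref{eq:border}), the low fillers in one residue class mod $Q$ lie in an
interval of length $W$, and different classes are at least $2W$ apart. The same
is true of the high fillers. So, in a given column $j$, the window rows that meet
fillers are all congruent mod $Q$. Suppose that there is such a row, and that it
meets the filler of border column $j_0$. Then for all $r\in R$ and $u\in U$, the
number $j-r-u$ is within $2W$ of $g(j_0)$ in the low case, and $j-r-u+K$ is
within $2W$ of $J-g(j_0)$ in the high case. All such positions are seeds. Thus
every row of $R$ carries secondary weight $1/q$ in column $j$, and the range of a
secondary zone contains at most $3q\ell_2<Q-1$ rows of $R$. It therefore contains
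at most one row from each residue class.
\end{proof}

We give each bound zone a \emph{load}. The load of a bound secondary zone is the
sum of the strays of its column that lie in its range. In a full column, the load
of the first primary zone is the sum of the remaining strays, plus $\sm(Z')$ if
the column has an open secondary zone $Z'$. All other zones have load 0. By
Lemma~\ref{lem:strays}, a load is determined by $O(1)$ unknowns and the sums of
$O(1)$ open zones; we say that it \emph{reads} these unknowns and zones. A load
is $O(\ell_1)$ at scale $\ell_2$ and $O(\ell_2)$ at scale $\ell_3$, so for every
bound zone
\begin{equation}\label{eq:load}
0\le\ld(Z)=O(|Z|/\ln^2n).
\end{equation}
The \emph{equation} of a bound zone $Z$ is
\[
\sm(Z)+\ld(Z)=\tau_Z,\qquad\text{where }\tau_Z=\lfloor|Z|/2\rfloor+e_Z .
\]
Here $e_Z\in\{0,1\}$ is ours to choose if $Z$ is a primary zone of a full column,
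and $e_Z=0$ otherwise. Let $\err(Z)=\sm(Z)+\ld(Z)-\tau_Z$. Every summand has now
been accounted for, so there are constants $N_j$ such that, identically in the
unknowns,
\begin{equation}\label{eq:total}
\sum_rX_rY_{j-r}=N_j+\sum_{Z\text{ bound in column }j}\err(Z).
\end{equation}
The left side and the sum of the $\tau_Z$ are both $O(MQ\ell_1)$, and $N_j$ is
the sum of the $\tau_Z$ and the constant contributions. Hence $0\le N_j<b$.
Also $N_0=1$, because the seed 0 is chosen.

We can now define the pattern. A full column has at least
$M/(3q\ell_3)\ge2M/q^2$ primary zones. By varying their $e_Z$, we can make $N_j$
take every value in some interval $[hM/q^2,(h+1)M/q^2)$ with $h$ an integer.
Prescribe the top $5\log_2q$ bits of base-$b$ digit $j$ accordingly. In the
$O(K)$ other columns, prescribe the whole digit to be $N_j$, and prescribe 0 for
the bits above column $J+K$. This pattern is odd, and prescribes at most
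$5n/(A+3)+O(K\Delta)\le\epsilon n$ bits. From now on, fix $N$ matching the
pattern, and choose the $e_Z$ so that $N=\sum_jN_jb^j$.

A \emph{reading} is either the value of an unknown, or $\sm(I)$ for an initial
segment $I$ of the terms of a zone.

\begin{lemma}\label{lem:worksheet}
Each cell can be made a function of $O(1)$ readings, so that
\begin{itemize}
\item[(a)] for each adder constraint there are at most two zones whose equations
imply it;
\item[(b)] all the other constraints hold identically, and some $x_i$ and some
$y_j$ with $i,j>0$ are identically 1.
\end{itemize}
\end{lemma}
\begin{proof}
Define
\[
P(j,k)=\sum_{r<k}X_rY_{j-r}-\sum_Z\err(Z),
\]
where $Z$ runs over the bound zones of column $j$ whose ranges lie entirely below
$k$. Then $P(j,0)=0$, and $P(j,k)=N_j$ for $k>K$ by (\ref{eq:total}). (For
$j>J+K$, all these numbers are 0.)

The terms of the zones in the second sum cancel against the first sum. So do the
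strays in the loads of the secondary zones among them. What remains is a
constant, initial segments of at most two zones, $O(1)$ cancelling summands and
strays, and possibly minus the load of the first primary zone. So $P(j,k)$ is a
function of $O(1)$ readings, as are $X_k$ and $Y_{j-k}$. Since
$\tau_Z\ge\ld(Z)$, we always have
\[
0\le P(j,k)\le P(j,k)+X_kY_{j-k}=O(MQ\ell_1)<b.
\]

Let the cells $x_i$ and $y_i$ be the bits of $\sum_rX_rb^r$ and $\sum_vY_vb^v$,
and let $t_{i,j}=x_i\land y_{j-i}$. For $0\le h<\Delta$, let $s_{i,\Delta j+h}$
be bit $h$ of $P(j,\lceil i/\Delta\rceil)$. Let $c_{\Delta k,\Delta j+h}$ be the
carry into bit $h$ when $X_kY_{j-k}$ is added to $P(j,k)$, and let all other
carries be 0. No such addition carries out of its block of $\Delta$ bits.

If $\Delta$ does not divide $i$, then $x_i=0$ and the adder constraints with
first index $i$ hold identically. For $i=\Delta k$, those in block $j$ hold
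provided that $P(j,k+1)=P(j,k)+X_kY_{j-k}$. This follows from the equations of
the at most two bound zones of column $j$ whose ranges end at $k$, which proves
(a). For (b), note that $X_K=1$, and that $Y_v=1$ for a chosen table site $v$
near $J/2$.
\end{proof}

\section{Local Consistency}\label{sec:local}

If $N$ is prime, the equations have no common solution. We now show that small
sets of them do, even after we fix most unknowns and add further constraints at
random.

A \emph{region} is a set of zones and unknowns that contains, with each zone, the
unknowns of its terms and everything that its load reads. Its \emph{size} is the
number of its zones, plus the number of its unknowns that occur in no term of
these zones. Define
\[
\partial(G)=(\text{number of unknowns in }G)-\sum_{Z\in G}(|Z|-\lambda_0-1).
\]
By Lemma~\ref{lem:choice}(c), a region with at most $m$ zones satisfies
\begin{equation}\label{eq:size}
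\size(G)\le\partial(G)\le(\lambda_0+1)\size(G).
\end{equation}
Such a region is \emph{closed} if $\partial(G')\ge\partial(G)$ for every region
$G'\supseteq G$ with at most $m$ zones. The empty region is closed.

\begin{lemma}\label{lem:closure}
There is a constant $\Lambda$ such that the following hold for regions with at
most $m$ zones.
\begin{itemize}
\item[(a)] Every region $G$ is contained in a closed region of size
$O(\size(G))$.
\item[(b)] Suppose that $G$ is closed, and that the region $G'$ is obtained from
it by adding at most $z$ zones, the unknowns of their terms, and at most $z$
other unknowns. Then all but $O(z)$ of the terms of the new zones are
\emph{private}: the unknown is not in $G$, and occurs in no other term of a new
zone.
\item[(c)] Suppose that $G$ is closed, $G'\supseteq G$, and $\cZ$ is a nonempty
set of zones in $G'-G$. Then there is $Z\in\cZ$ such that, for all but $\Lambda$
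of its terms, the unknown is not in $G$, occurs in no other term of a zone in
$\cZ$, and does not affect the load of any zone in $\cZ$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), minimize $\partial$ over the regions that contain $G$ and have at most
$m$ zones, and use (\ref{eq:size}). For (b), suppose that the new zones have $T$
terms in all. Since $\partial(G')\ge\partial(G)$, these terms involve at least
$T-O(z)$ different unknowns outside $G$. So only $O(z)$ are not private.

For (c), call a zone of $\cZ$ \emph{outer} if it is not read by the load of a
zone in $\cZ$. Loads read only open zones, and open zones have no load. So every
zone of $\cZ$ is outer or is read by an outer zone. If there are $z$ outer zones,
the smallest region containing $G$ and $\cZ$ adds $O(z)$ zones and $O(z)$ other
unknowns to $G$. By (b), all but $O(z)$ of the new terms are private and have an
unknown that is not read individually by a load in $\cZ$. Some outer zone
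therefore has only $O(1)$ exceptional terms.
\end{proof}

A cell is a function of $O(1)$ readings. The \emph{frame} $G_\phi$ of a literal
$\phi$ is the smallest region containing the zones and unknowns to which these
readings refer. By the readings of the frame, we mean those of $\phi$ together
with those used by the loads of its zones. They cut each zone of the frame into
intervals of terms, which we call \emph{pieces}. Let $\lambda$ be a constant that
bounds the size of a frame and its total number of pieces.

Let $p=1/\ln n$. A \emph{restriction} $\rho$ has the following independent
coordinates.
\begin{itemize}
\item Each unknown is left \emph{free} with probability $p$, and is otherwise
\emph{fixed} to a uniformly random bit.
\item Each zone $Z$ gets a uniformly random \emph{pin}. A pin consists of at most
$\lambda$ disjoint intervals $I_1,I_2,\dots$ of terms of $Z$, values
$v_1,v_2,\dots$ for them, and a further value $h$, all values being in
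$\{0,\dots,|Z|\}$. It asserts that if $\ld(Z)=h$, then $\sm(I_i)=v_i$ for all $i$.
\end{itemize}
A zone has $(\ln n)^{O(1)}$ possible pins. Say that a set $I$ of terms \emph{has
slack for} $v$ if $\rho$ fixes at most $v-\Lambda$ of its terms to the value 1,
and at most $|I|-v-\Lambda$ to the value 0. A pin is \emph{enabled} if each $I_i$
has slack for $v_i$ and, in case $Z$ is bound, the remaining terms of $Z$ have
slack for $\tau_Z-h-\sum_iv_i$. A \emph{solution} of a region is an assignment to
its unknowns that agrees with $\rho$ and satisfies the equations and enabled pins
of its zones.

The \emph{type} of a set of terms is the vector $k=(k_0,k_1,k_*)$ that counts
those fixed to 0, those fixed to 1, and those left free. Let
$\pi_0=\pi_1=(1-p)/2$, $\pi_*=p$, and $|k|=k_0+k_1+k_*$, and define
\[
F(k)=\sum_{i\in\{0,1,*\}}k_i\ln\frac{k_i}{|k|\pi_i}.
\]
The probability that $|k|$ terms with distinct unknowns have type $k$ lies
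between $(|k|+1)^{-3}e^{-F(k)}$ and $e^{-F(k)}$ (Cover and Thomas 2006,
Section 11.1). On nonnegative real vectors, $F$ is homogeneous of degree 1. If
$|k|\le4\ell_3$, then changing the coordinates by $O(1)$ changes $F$ by
$O(\ln\ln n)$. Call $\rho$ \emph{typical} if
\begin{itemize}
\item[(T1)] in each bound zone $Z$, at most $(1/2-p/4)|Z|$ terms are fixed to 0,
and at most that many are fixed to 1;
\item[(T2)] for each interval of each zone, the terms of the interval whose
unknown occurs only once in the zone have a type $k$ with $F(k)\le5\ln n$.
\end{itemize}
A restriction is typical with probability $1-o(1)$. For (T1), this follows from
Hoeffding's inequality, since $|Z|\ge\ell_1/2$ and only $O(1)$ terms of $Z$ share
an unknown. For (T2), it follows by a union bound over the $n^{2+o(1)}$ pairs of
an interval and a type.

\begin{lemma}\label{lem:extend}
If $\rho$ is typical, $G$ is closed, and $G'\supseteq G$ is a region with at most
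$m$ zones, then every solution of $G$ extends to a solution of $G'$.
\end{lemma}
\begin{proof}
We show by induction on $|\cZ|$ that, for every set $\cZ$ of zones in $G'-G$, some
extension that agrees with $\rho$ satisfies the equations and enabled pins in
$\cZ$. Take $Z\in\cZ$ as in Lemma~\ref{lem:closure}(c), and an extension that
works for $\cZ-\{Z\}$. All but $\Lambda$ of the free terms of $Z$ can be reset
independently, without disturbing the other zones or changing $\ld(Z)$. Hence any
disjoint sets of terms of $Z$ can be given any sums for which they have slack.

If the pin of $Z$ is enabled and $\ld(Z)=h$, this satisfies the pin and, if $Z$ is
bound, the equation. Otherwise we need only satisfy the equation, if there is
one. By (T1) and (\ref{eq:load}), the terms of $Z$ have slack for $\tau_Z-\ld(Z)$.
\end{proof}

\section{Handling Long Clauses}\label{sec:long}

A clause in a refutation may mention far more than $m$ zones. We show that, for a
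suitable restriction, a small region nevertheless suffices to keep it false.

Let $\alpha$ be an assignment to some of the unknowns. A literal $\phi$ is
\emph{possible over} $\alpha$ if some solution of $G_\phi$ agrees with $\alpha$
and makes $\phi$ true. It is \emph{certain over} $\alpha$ if every solution of
$G_\phi$ that agrees with $\alpha$ makes $\phi$ true. Both notions depend on
$\rho$. The key fact is that a little noise has a fair chance of turning a
possible literal into a certain one.

\begin{lemma}\label{lem:noise}
For every $\zeta>0$ there is an $\eta>0$ such that the following holds for large
$n$. Let $G$ be a closed region with at most $m/2$ zones, let $\alpha$ be an
assignment to its unknowns, let $\rho$ be typical, and let $\phi$ be possible
over $\alpha$. Obtain $\rho'$ from $\rho$ by resampling each coordinate outside
$G$ independently with probability $\eta$. Then there is an event of probability
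at least $n^{-\zeta}$, depending only on the coordinates in $G_\phi-G$, on which
$\phi$ is certain over $\alpha$ with respect to $\rho'$.
\end{lemma}
\begin{proof}
Assume that $\eta\le1/20$. Let $\beta$ be a solution of $G_\phi$ witnessing that
$\phi$ is possible. We make $\rho'$ force all the readings of the frame to have
the values that they have under $\beta$.

Call an unknown of the frame \emph{exceptional} if it is in $G$, is itself a
reading of the frame, or occurs in two terms of zones in $G_\phi-G$. Call a term
of such a zone \emph{ordinary} if its unknown is not exceptional. By
Lemma~\ref{lem:closure}(b), all but $O(1)$ of the terms of these zones are
ordinary, and there are $O(1)$ exceptional unknowns outside $G$. We require that
$\rho'$ fix the latter as in $\beta$. This has probability at least
$(\eta/3)^{O(1)}$.

Now consider a piece $I$ of a zone in $G_\phi-G$, and let $k$ be the type of its
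ordinary terms under $\rho$. By (T2), $F(k)\le6\ln n$. There are two cases.

Suppose first that $k_0,k_1\ge\Lambda$; call $I$ \emph{mixed}. We require that
the type become $(k_0-\Lambda,k_1-\Lambda,k_*+2\Lambda)$. Since $\beta$ agrees
with $\rho$, the piece then has slack for its sum under $\beta$. To bound the
probability, select $\Lambda$ terms fixed to 0 and $\Lambda$ fixed to 1. They all
become free with probability $(\eta p)^{2\Lambda}$. Let $k'$ be the type of the
other ordinary terms, and let $k''_i$ be a mode of the binomial distribution with
parameters $k'_i$ and $\eta$. With probability at least $(|k|+1)^{-3}$, the terms
that are resampled among these had type $k''$. They have that type again
afterwards with probability at least $(|k|+1)^{-3}e^{-F(k'')}$. Since
$|k''_i-\eta k'_i|\le1$, we have $F(k'')\le\eta F(k)+O(\ln\ln n)$. So the
requirement is met with probability at least $n^{-6\eta-o(1)}$.

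Suppose next that $k_0<\Lambda$ or $k_1<\Lambda$. Replacing that coordinate by 0
and using the log-sum inequality gives
$F(k)\ge|k|\ln(2/(1+p))-O(\ln\ln n)$. Hence $|k|\le11\ln n$, and $|k|p\le11$.
Applying $x\ln(x/y)\ge x-y$ to the two fixed values gives
$F(k)\ge k_*\ln(k_*/11)-k_*$, so $k_*=o(\ln n)$. We require that the free
ordinary terms be fixed as in $\beta$, and that the others stay as they are. This
has probability at least $(\eta/3)^{k_*}(1-\eta)^{11\ln n}\ge n^{-12\eta}$. The
sum of $I$ is then determined by $\rho'$ and $\alpha$, and equals its sum under
$\beta$.

Finally, we require a particular pin for each zone $Z\in G_\phi-G$. Its intervals
are the mixed pieces of $Z$, except that one is omitted if $Z$ is bound. (A bound
zone has a mixed piece, since the other pieces have length $O(\ln n)$.) Its values
are the sums of these pieces and the load of $Z$ under $\beta$. Each such pin is
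obtained with probability $n^{-o(1)}$. It is enabled: the mixed pieces have
slack, and in a bound zone the omitted piece provides slack for the remaining
terms, whose sum under $\beta$ is $\tau_Z-h-\sum_iv_i$.

These requirements concern disjoint sets of coordinates, so they all hold with
probability at least $n^{-12\lambda\eta-o(1)}$. This is at least $n^{-\zeta}$ if
$\eta$ is small. Suppose that they hold, and let $\beta'$ be a solution of
$G_\phi$ with respect to $\rho'$ that agrees with $\alpha$. Then $\beta'$ and
$\beta$ agree on the exceptional unknowns, and hence on the zones in $G$. They
also give the same sums to the pieces that are not mixed. Open zones have load 0,
so their pins force their mixed pieces to have the same sums too. It follows that
all loads agree. The pins of the bound zones therefore apply, and their equations
determine the omitted pieces. Thus all the readings agree, and $\beta'$ makes
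$\phi$ true.
\end{proof}

\begin{lemma}\label{lem:restriction}
Let $\zeta>0$, let $n$ be large, and consider a set of at most $\exp(d_0)$
clauses, where $d_0\ge1$. There is a typical restriction with the following
property. Let $C$ be one of the clauses, $d\in[d_0,m/2]$ an integer, $G$ a closed
region of size at most $d$, and $\alpha$ an assignment to the unknowns of $G$. If
no literal of $C$ is certain over $\alpha$, then $C$ does not have $dn^{2\zeta}$ or
more literals $\phi$ that are possible over $\alpha$ and have pairwise disjoint
sets $G_\phi-G$.
\end{lemma}
\begin{proof}
Fix $C$, $d$, $G$, and $\alpha$, and condition on the coordinates in $G$. Let $B$
be the set of typical restrictions for which the property fails for these
choices. Choose $\rho$ at random, and obtain $\rho'$ as in Lemma~\ref{lem:noise}.
If $\rho\in B$, that lemma gives at least $dn^{2\zeta}$ independent events, each
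of probability at least $n^{-\zeta}$, and each implying that $\rho'\notin B$. So
\[
\Pr(\rho\in B\text{ and }\rho'\in B)\le\Pr(B)\exp(-dn^\zeta).
\]
On the other hand, given the set of resampled coordinates and the values of the
others, $\rho$ and $\rho'$ are independent and identically distributed. By the
Cauchy--Schwarz inequality, the left side is at least $\Pr(B)^2$. Therefore
$\Pr(B)\le\exp(-dn^\zeta)$.

For each $d$ there are at most $e^d$ clauses, $(2n^2)^d$ regions, and
$2^{4\ell_3d}$ assignments to each region. By a union bound, a random restriction
is typical and has the property with probability $1-o(1)$.
\end{proof}

We can now prove the main theorem, by walking backwards through a refutation as
in the game of Pudl\'ak (2000).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a constant $\mu>0$ with $m\ge n^\mu$. Let $D=\lambda(\Lambda+2)$ and
$\delta=\zeta=\mu/(4D+8)$, and let
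$d_i=\lceil n^\delta\rceil\lceil n^{3\zeta}\rceil^i$. Then $d_{D+1}=o(m)$.
Suppose that $\Comp_n(N)$ has a refutation with at most $\exp(n^\delta)$ clauses,
and fix a restriction for these clauses as in Lemma~\ref{lem:restriction}.

Say that $\alpha$ \emph{excludes} a clause if no literal of the clause is
possible over $\alpha$. Extensions of $\alpha$ then exclude it too. Call a clause
\emph{deniable} if it is excluded by a solution of a closed region of size at
most $d_D$. The empty clause is deniable. We show that a deniable clause of the
refutation is not a clause of $\Comp_n(N)$, and that one of its premises is
deniable. Since the refutation is finite, this is a contradiction. All the
regions used below have size $O(d_{D+1})$, so Lemmas~\ref{lem:closure}
and~\ref{lem:extend} apply to them.

Let $\alpha$ witness that $C$ is deniable. If $C$ comes from a constraint, extend
$\alpha$ to a solution of a region containing the frames of its at most five
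literals and the zones given by Lemma~\ref{lem:worksheet}(a). This solution makes
some literal of $C$ true, so that literal is possible over $\alpha$. If $C$ is one
of the two long clauses, argue in the same way with the literal that is
identically true. Thus $C$ is not a clause of $\Comp_n(N)$.

So $C$ is derived by resolving on some cell. Extend $\alpha$ to a solution
$\alpha^+$ of a closed region containing the frame of that cell. Then $\alpha^+$
gives the cell a value, and so excludes one of the two premises, say $C'$. It
remains to reduce the size of the region.

We construct closed regions $G_0\subseteq G_1\subseteq\cdots$, with $G_0$ empty
and $\size(G_i)\le d_i$. Whenever $G_i$ is defined, we extend $\alpha^+$ to a
solution of a closed region that also contains $G_i$, and let $\alpha_i$ be its
restriction to $G_i$. No literal $\phi$ of $C'$ is certain over $\alpha_i$.
Indeed, $\alpha^+$ extends to a solution that covers $G_\phi$, and this solution
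makes $\phi$ false because $\alpha^+$ excludes $C'$. In particular, if $\phi$ is
possible over $\alpha_i$, then $G_\phi-G_i$ is nonempty.

If $\alpha_i$ excludes $C'$, we stop. Otherwise, take a maximal set of literals of
$C'$ that are possible over $\alpha_i$ and have pairwise disjoint sets
$G_\phi-G_i$. By Lemma~\ref{lem:restriction}, there are fewer than
$d_in^{2\zeta}$ of them. By Lemma~\ref{lem:closure}(a), their frames and $G_i$ lie
in a closed region $G_{i+1}$ of size at most $d_{i+1}$. By maximality, $G_{i+1}$
contains an element of $G_\phi-G_i$ for \emph{every} literal $\phi$ of $C'$ that
is possible over $\alpha_i$.

This can happen at most $D$ times to a given $\phi$. Its frame has at most
$\lambda$ zones, and at most $\lambda$ unknowns that occur in none of their terms.
Moreover, by Lemma~\ref{lem:closure}(c), as long as a zone is outside a closed
region, at most $\Lambda$ of its terms have their unknowns in that region. A
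literal that is possible over $\alpha_i$ was possible at all earlier stages, so
the process stops with $i\le D$. Then $\alpha_i$ witnesses that $C'$ is deniable.
\end{proof}

The argument is not limited to clauses. The system $\mathrm{Res}(k)$ operates on
disjunctions of conjunctions of at most $k$ literals, using weakening, cut, and
the introduction and elimination of conjunctions (see Segerlind, Buss, and
Impagliazzo 2004).

\begin{corollary}
For each fixed $k$, Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold for
the number of lines in a $\mathrm{Res}(k)$ refutation, with $\delta$ depending
also on $k$.
\end{corollary}
\begin{proof}
Lemmas~\ref{lem:noise} and~\ref{lem:restriction} use only the fact that a literal
is a function of $O(1)$ readings. They therefore hold for conjunctions of $k$
literals, with a larger $\lambda$. In each inference, the disjuncts of the
premises that do not occur in the conclusion involve $O(k)$ cells. Extend
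$\alpha$ to the frames of these cells. If $\alpha$ excludes the conclusion, then,
by inspection of the rules, the extension excludes a premise. The rest of the
proof is unchanged.
\end{proof}

\section{Pragmatic Issues}\label{sec:prag}

We now consider what the results say about two ways of modeling an agent who does
not know that $N$ is prime.

\subsection{Algorithmic Knowledge}

Halpern and Pucella (2007) note that algorithmic knowledge requires the modeler to
name the agent's algorithm, which may be unknown. A lower bound on proofs removes
this requirement for a whole class of agents. Suppose that the agent accepts
$\Prime_N$ only when her work amounts to a resolution refutation of
$\Comp_n(N)$. This is the case for backtracking search and for standard clause
learning, whatever heuristics they use (Beame, Kautz, and Sabharwal 2004). For
the primes of Corollary~\ref{cor:main}, she needs time $\exp(\Omega(n^\delta))$
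to come to know $\Prime_N$. Her ignorance is due to her method, since primality
can be decided in polynomial time (Agrawal, Kayal, and Saxena 2004).

\subsection{Impossible Worlds}

The construction also tells us what her impossible worlds can look like.

\begin{theorem}\label{thm:worlds}
Let $n$, $\delta$, and the pattern be as in the proof of Theorem~\ref{thm:main},
and let $N$ match the pattern. With each set $V$ of at most $n^\delta$ cells, we
can associate a nonempty set $\cW_V$ of worksheets so that
\begin{itemize}
\item[(a)] every worksheet in $\cW_V$ has both factors greater than 1, has result
$N$, and satisfies every constraint that mentions a cell in $V$;
\item[(b)] for all such sets $V$ and $V'$, every worksheet in $\cW_V$ agrees on
$V$ with some worksheet in $\cW_{V'}$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix a typical restriction. A cell occurs in at most two adder constraints. So, by
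Lemma~\ref{lem:closure}(a), there is a closed region $G_V$ of size $O(|V|)$ that
contains the frames of the cells in $V$ and the zones that
Lemma~\ref{lem:worksheet}(a) gives for these constraints. Let $\cW_V$ consist of
the worksheets determined by the assignments to all the unknowns that restrict to
a solution of $G_V$. It is nonempty by Lemma~\ref{lem:extend}, and (a) follows from
Lemma~\ref{lem:worksheet}. For (b), use Lemma~\ref{lem:extend} to extend a
solution of $G_V$ to $G_V\cup G_{V'}$.
\end{proof}

Each of these worksheets gives an impossible world, at which the rules of
multiplication, the entries of the worksheet, and $\neg\Prime_N$ are all declared
true. An agent who considers these worlds possible, alongside the actual one,
knows the rules and does not know $\Prime_N$. Suppose that she attends to at most
$n^\delta$ cells at a time, and retains nothing about the others. By (a), she
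sees no error. By (b), wherever she looks next, there is a world that agrees with
what she has just seen and again shows no error. Each world contains a mistake
when $N$ is prime, but she never exhausts the family. This is the kind of
imperceptible change that Hintikka (1975) sought in the urn models of Rantala
(1975); its connection with narrow resolution proofs is due to Atserias and
Dalmau (2008).

\section{Conclusion}

For a large family of primes, we have shown that an agent can accept every rule of
long multiplication, reason from these rules by resolution for exponentially
long, and still be unable to exclude a factorization. The same construction
supplies impossible worlds in which the factors and their multiplication are
written out in full.

Several limitations remain. The exponent $\delta$ is small, and we have not tried
to optimize it. We have treated only the array multiplier. Most importantly, we
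prescribe some of the bits of $N$, so that the factors can be sparse and carries
stay within a digit. Whether $\Comp_n(N)$ is hard for resolution for every
$n$-bit prime is left open.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Agrawal, M., N. Kayal, and N. Saxena (2004). PRIMES is in P. \emph{Annals
of Mathematics 160}, 781--793.
\item Alekhnovich, M., E. Ben-Sasson, A. A. Razborov, and A. Wigderson (2004).
Pseudorandom generators in propositional proof complexity. \emph{SIAM Journal on
Computing 34}, 67--88.
\item Alekhnovich, M. and A. A. Razborov (2003). Lower bounds for polynomial
calculus: non-binomial case. \emph{Proceedings of the Steklov Institute of
Mathematics 242}, 18--35.
\item Atserias, A. and V. Dalmau (2008). A combinatorial characterization of
resolution width. \emph{Journal of Computer and System Sciences 74}, 323--334.
\item Beame, P., H. Kautz, and A. Sabharwal (2004). Towards understanding and
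harnessing the potential of clause learning. \emph{Journal of Artificial
Intelligence Research 22}, 319--351.
\item Beame, P. and V. Liew (2019). Toward verifying nonlinear integer arithmetic.
\emph{Journal of the ACM 66}(3). arXiv:1705.04302.
\item Ben-Sasson, E. and A. Wigderson (2001). Short proofs are narrow---resolution
made simple. \emph{Journal of the ACM 48}, 149--169.
\item Bjerring, J. C. (2013). Impossible worlds and logical omniscience: an
impossibility result. \emph{Synthese 190}, 2505--2524.
\item Bourgain, J. (2015). Prescribing the binary digits of primes, II.
\emph{Israel Journal of Mathematics 206}, 165--182.
\item Cook, S. A. and D. G. Mitchell (1997). Finding hard instances of the
satisfiability problem: a survey. In \emph{Satisfiability Problem: Theory and
Applications}, DIMACS Series 35, 1--17.
\item Cover, T. M. and J. A. Thomas (2006). \emph{Elements of Information Theory}
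(second edition). Wiley.
\item Halpern, J. Y. and R. Pucella (2007). Dealing with logical omniscience:
expressiveness and pragmatics. arXiv:cs/0702011.
\item Hen, I. (2026). Planted-solution SAT and Ising benchmarks from integer
factorization. arXiv:2604.09837.
\item Hintikka, J. (1975). Impossible possible worlds vindicated. \emph{Journal of
Philosophical Logic 4}, 475--484.
\item Kraj\'{\i}\v{c}ek, J. and P. Pudl\'ak (1998). Some consequences of
cryptographical conjectures for $S^1_2$ and EF. \emph{Information and Computation
140}, 82--94.
\item Liew, V. (2026). Associativity of multiplication is hard for resolution.
arXiv:2610.08988.
\item Pudl\'ak, P. (2000). Proofs as games. \emph{American Mathematical Monthly
107}, 541--550.
\item Rantala, V. (1975). Urn models: a new kind of non-standard model for
first-order logic. \emph{Journal of Philosophical Logic 4}, 455--474.
\item Segerlind, N., S. Buss, and R. Impagliazzo (2004). A switching lemma for
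small restrictions and lower bounds for $k$-DNF resolution. \emph{SIAM Journal on
Computing 33}, 1171--1200.
\end{list}

\end{document}
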